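# Test-time training learns nonlinear functions to any precision from a context of linear length

Claude

*Autonomous unpublished manuscript*

## Abstract

Test-time training (TTT) lets a transformer update a few parameters on its prompt before it answers. Kuwataka and Suzuki (2025) studied TTT on single-index polynomials of degree at most $P$ whose feature vectors lie in a hidden $r$-dimensional subspace of $\mathbb R^d$. For a single-layer transformer of width $m$, they proved excess risk $\tilde O(m^{-1/2}+r^{3/4}N^{-1/2})$ once the context length $N$ exceeds about $r^3$ or $r^4$. We keep their tasks, two-point label noise and architecture, and give a training algorithm for which the statistical term disappears. After pretraining on $O(r)$ prompts of length $O(d)$, a context of length $O(r)$ gives $L^2$ error $O(m^{-2})$ and excess risk $\exp(-\Omega(m^{4/P}))$. We prove that the context length and both rates are optimal. The result follows from a theorem for arbitrary independent additive noise, with no moment or symmetry assumption. That theorem also gives the minimax rate $\sqrt{r/N}$ under Gaussian noise and covers feature vectors outside the pretraining subspace.

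## 1 Introduction

In in-context learning (ICL), a pretrained transformer infers a task from the labeled examples in its prompt (Brown et al., 2020; Garg et al., 2022). Theory shows that this works for nonlinear single-index tasks. It also shows that pretraining can replace the ambient dimension $d$ by the intrinsic dimension $r$ of the task family (Oko et al., 2024; Nishikawa et al., 2025).

Test-time training (TTT) additionally uses the prompt to update some weights (Sun et al., 2020; Akyürek et al., 2025). Kuwataka and Suzuki (2025) proved that this lets a single-layer transformer follow a link function that changes from task to task. To reach error $\varepsilon$, their theorem needs about $r^3+r^{3/2}/\varepsilon^2$ examples, with $r^4$ in place of $r^3$ for even links. Yet a task has only $r+O(1)$ parameters. We therefore ask:

<p align="center"><i>How long must the context be, and must it grow with the desired accuracy?</i></p>

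Their analysis also fixes the noise law and the subspace of feature vectors. Since TTT is meant for prompts that differ from the pretraining data, we also ask:

<p align="center"><i>Can one training rule adapt to an unknown link, an unknown noise law and a shifted subspace?</i></p>

### 1.1 Our contribution

Each task generates examples

$$x_i\sim\mathcal N(0,I_d),\qquad y_i=f_*(x_i)+\zeta_i,\qquad f_*(x)=\sigma_*(\langle\beta,x\rangle),$$

where $\sigma_*$ is an unknown polynomial of degree at most $P$. In the setting of Kuwataka and Suzuki, $\beta$ lies in a fixed $r$-dimensional subspace and $\zeta_i$ is uniform on $\{-\tau,\tau\}$.

**Theorem 1 (Informal).** *In this setting, Algorithm 1 with $O(r)$ pretraining prompts of length $O(d)$ and a test prompt of length $O(r)$ achieves, with probability at least $0.99$,*

$$\|f_{\rm TF}-f_*\|_{L^2}=O(m^{-2}),\qquad \mathbb E|f_{\rm TF}(x)-y|-\tau=\exp(-\Omega(m^{4/P})).$$

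*None of the sample sizes depends on the width $m$.*

- **No statistical error.** A context of length $O(r)$ suffices for every accuracy, although every label is noisy.
- **Matching lower bounds.** No learner succeeds with $r/2$ examples, and no two-layer ReLU network improves either rate in $m$ (Theorem 3).
- **Arbitrary noise and shift.** Theorem 2 bounds the statistical error by a quantile of $|\zeta-\zeta'|$, where $\zeta'$ is an independent copy of $\zeta$. The bound is $O(\sqrt{r/N})$ for every fixed noise law. It is zero from $N=O(r)$ onward if the law has an atom. The theorem allows $\beta$ to leave the subspace.

### 1.2 Related works

**In-context learning and test-time training.** Oko et al. (2024) and Nishikawa et al. (2025) analyzed ICL of single-index tasks with a shared subspace. Gu et al. (2026) compare kernel and feature learners on single-index tasks. TTT has been analyzed for linear attention (Gozeten et al., 2025) and in a kernel regime (Wakayama, 2026). The closest work is Kuwataka and Suzuki (2025), whose theorem we recall in Section 3.

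**Single-index models.** Outside ICL, nearly linear sample sizes are known for polynomial links (Lee et al., 2024; Damian et al., 2024; Zhang et al., 2025; Chen et al., 2026). We do not claim that this scaling, or the parametric rate under light-tailed noise, is new in itself. For high precision with an unknown link, the closest result is due to Chen and Meka (2020). They use $d\,\mathrm{polylog}(d)\log^2(1/\varepsilon)$ noiseless samples and also treat several indices. For one index, Theorem 2 removes both logarithmic factors and allows any noise with an atom.

**Regression under oblivious noise.** In linear regression, noise with an atom permits exact recovery (Gao and Lafferty, 2020), and consistency needs no moments (d'Orsi et al., 2021). Diakonikolas et al. (2023) treat a known monotone Lipschitz link under general bounded designs, with sample size polynomial in $1/\varepsilon$. Das et al. (2026) treat a class of non-monotone links under finite-variance noise and adversarial contamination. We know of no earlier guarantee for an unknown polynomial link under arbitrary noise with a sample size that becomes independent of $\varepsilon$ when the noise has an atom.

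## 2 Preliminaries and problem settings

**Notations.** We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_a$ for $L^a$ norms under Gaussian inputs, and $z_+=\max\{z,0\}$. The orthonormal Hermite polynomials are $h_j=\mathrm{He}_j/\sqrt{j!}$. We fix a degree bound $P\ge2$. Unless stated otherwise, constants $C,C_0,C_1,\dots$ and those hidden in $\lesssim,\gtrsim,\asymp$ depend only on $P$. The value of $C$ may change between occurrences.

### 2.1 In-context learning and test-time training

A prompt consists of independent examples from one task. Pretraining has access to $T_{pt}$ independent prompts of length $N_{pt}$. The test prompt comes from a new task and has length $N_{test}$.

The risk $\mathcal R(f)=\mathbb E|f(x)-y|$ is taken over a fresh example, given the task and the trained model. Since $\frac12(|e-\tau|+|e+\tau|)=\max\{|e|,\tau\}$, two-point noise gives

$$\mathcal R(f)-\tau=\mathbb E\big(|f(x)-f_*(x)|-\tau\big)_+ .\tag{1}$$

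### 2.2 Single-index model

1. **Feature vector.** $\beta$ is uniform on the unit sphere of an unknown $r$-dimensional subspace $S_r$. In Theorem 2 it is any unit vector.
2. **Link function.** For $c\in\mathbb R^P$, let $\sigma_c=\sum_{j=1}^Pc_jh_j$. The link is $\sigma_*=\sigma_{c_*}$ with $A:=\|c_*\|=\|f_*\|_2>0$. It may vary arbitrarily between tasks.
3. **Noise.** $\zeta$ is independent of $x$. We describe its law through

$$q(t)=\mathbb P(|\zeta-\zeta'|\le t),\qquad \omega(s)=\inf\{t\ge0:q(t)\ge s\},$$

with $\inf\emptyset=\infty$. By right-continuity, $t\ge\omega(s)$ implies $q(t)\ge s$.

If $\zeta$ has an atom of mass $\alpha$, then $\omega(s)=0$ for $s\le\alpha^2$. For two-point noise, $\omega(s)=0$ for $s\le1/2$. For every law, Lemma A.1 gives $q(t)>0$ for $t>0$, and

$$\omega(s)\le12\,\omega(1/2)\,s\qquad(0<s\le1/12).\tag{2}$$

### 2.3 Student model

We use the model of Kuwataka and Suzuki, whose attention layer comes from Nishikawa et al. (2025). At temperature $\rho$, that layer outputs

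$$g(\Gamma,x)=\frac{\sum_i y_i\exp((y_i+x_i^\top\Gamma x)/\rho)}{\sum_i\exp((y_i+x_i^\top\Gamma x)/\rho)} .$$

TTT adds a rank-one adapter, $\Gamma_u=\Gamma+uu^\top$. The final predictor is

$$f_{\rm TF}(x)=\sum_{j=1}^m a_j\big(v_j\langle\hat u,x\rangle+b_j\big)_+,\qquad v_j\in\{\pm1\}.$$

We choose the hidden units deterministically. Let $m_0=\lfloor m/4\rfloor-1$, fix $L\in[0,m_0]$, and take the knots

$$\pm\log(m_0/i),\qquad \pm iL/m_0\qquad(1\le i\le m_0).$$

Let $\tilde\sigma_c$ interpolate $\sigma_c$ linearly between consecutive knots and be constant beyond the extreme ones. It is a combination of one ReLU per knot and the constant

$$1=(z+1)_+-(-z-1)_+-z_++(-z)_+ .$$

Hence, for $\theta=(u,c)$, the function

$$f_\theta(x)=\tilde\sigma_c(\langle u,x\rangle)$$

has the form of $f_{\rm TF}$, with output weights $a=Bc$ for a fixed matrix $B\in\mathbb R^{m\times P}$. We train $a$ through $c$. Derivatives of $\tilde\sigma_c$ are right derivatives.

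### 2.4 Training algorithm

Throughout, $\Gamma$ is an orthogonal projector with range $V$ and rank $k\ge1$. Let $\Theta=\{(u,c):u\in V,\ \|u\|=1,\ c\in\mathbb R^P\}$. From a prompt of length $N$ we form three groups of $2n$ examples, where $n=\lfloor N/6\rfloor$. Groups 2 and 3 are each arranged into $n$ disjoint pairs. We write $\hat{\mathbb E}$ for the average over the group in use.

- **Stage I (weak recovery)** trains $u$ through the attention layer. For a threshold $t$, let $g_t$ be the attention output on group 1 with labels $\bar y_i=\mathbf 1\{y_i\le t\}$. The objective is
$$\Phi_t(u)=g_t(\Gamma_u,u)+g_t(\Gamma_u,-u)-2g_t(\Gamma_u,0).$$

- **Stage II (MLP initialization)** fits $c$ by a linear program. For a pair $(x,y),(x',y')$, write $f^\circ=f(x)-f(x')$ and $y^\circ=y-y'$. The loss is
$$\hat{\mathcal L}(\theta)=\hat{\mathbb E}\big[\chi_u\,|f_\theta^\circ-y^\circ|\big],\qquad \chi_u=\mathbf 1\{|\langle u,x\rangle|\le1,\ |\langle u,x'\rangle|\le1\}.$$

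- **Stage III (strong recovery)** trains $u$ and $c$ together on this loss, without differentiating the gate $\chi_u$. With $\Pi_\theta(v,e)=((\Gamma-uu^\top)v,e)$ and $\operatorname{sign}0=0$, the gradient is
$$\hat G(\theta)=\Pi_\theta\,\hat{\mathbb E}\big[\chi_u\operatorname{sign}(f_\theta^\circ-y^\circ)\,\nabla_\theta f_\theta^\circ\big].$$

The constants $\gamma,\Delta_0$ below come from Lemma B.3, and $C_2$ from Lemma E.1. A step that would normalize the zero vector is skipped.

> **Procedure TTT$(\Gamma,\delta)$.**
>
> **Stage I.** Set $\rho=(N/\delta)^4$ and draw $u_0$ uniformly from the unit sphere of $V$. For each label $t$ in group 1, start from $u_0$ and repeat $u\leftarrow\Gamma\nabla\Phi_t(u)/\|\Gamma\nabla\Phi_t(u)\|$ for $\lceil10\log(N/\delta)\rceil$ steps. Let $u_1$ be the final vector of a run with the largest final $|\Phi_t(u)|$.
>
> **Stage II.** Compute $c_1\in\arg\min_c\hat{\mathcal L}(u_1,c)$ on group 2. If $c_1=0$, return $(u_1,0)$.
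>
> **Stage III.** Divide the labels of group 3 by $\|c_1\|$ and set $\theta=(u_1,c_1/\|c_1\|)$. For $0\le j<\lceil16\gamma^{-2}\log m\rceil$, update
> $$\theta\leftarrow\theta-\eta_j\hat G(\theta)/\|\hat G(\theta)\|,\qquad u\leftarrow u/\|u\|,\qquad \eta_j=\tfrac\gamma2\Delta_0(1-\gamma^2/4)^{j/2}.$$
> Return $\hat\theta=(\hat u,\hat c)=(u,\|c_1\|c)$ and $f_{\rm TF}=f_{\hat\theta}$.
>
> **Algorithm 1.**
>
> **Pretraining.** Run TTT$(I_d,10^{-4}/T)$ on each of $T=\lceil C_2r\rceil$ prompts. Let $\Gamma^*$ project onto the top $r$ eigenvectors of the sum of the adapters, $\sum_j\hat u_j\hat u_j^\top$.
>
> **Test time.** Run TTT$(\Gamma^*,10^{-3})$ on the test prompt.

For large shifts we use *validated TTT*. It runs TTT$(\Gamma,10^{-3})$ and TTT$(I_d,10^{-3})$ on half of the prompt. Among these two predictors and the zero predictor, it returns one that minimizes $\hat{\mathbb E}|f^\circ-y^\circ|$ over disjoint pairs from the other half.

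**Remark (sources of the ingredients).** Stage I emulates principal Hessian directions (Li, 1992). Label thresholding, its analysis by compactness, and descent on both direction and link appear in Chen and Meka (2020). Label powers, which enter Lemma C.1, are used by Lee et al. (2024). The pairwise loss is a version of the rank dispersion of Jaeckel (1972), and the gate resembles the truncation of Chen and Candès (2017).

Geometrically decreasing steps go back to Goffin (1977); see also Davis et al. (2018). Uniform control of subgradient directions is the idea behind the Sign-RIP of Ma and Fattahi (2021). Tian et al. (2023) also extract a shared subspace from single-task estimates.

## 3 Background

Kuwataka and Suzuki consider two-point noise and links of bounded norm, whose Hermite expansion starts at degree $Q\ge1$ with a coefficient of nonzero mean. They assume that $d$ is large, that $r\ge d^{\Omega(1)}$, and that the width and sample sizes are polynomial in $d$. Their main theorem gives, with probability $0.99$,

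$$\mathcal R(f_{\rm TF})-\tau=\tilde O\Big(m^{-1/2}+\sqrt{r^{3/2}/N_{test}}\Big),$$

provided that $T_{pt},N_{pt}=\tilde\Omega(r^2d^{Q+2})$ and $N_{test}=\tilde\Omega(r^{\mathrm{ge}+2})$. Here $\mathrm{ge}=2$ for even links and $\mathrm{ge}=1$ otherwise.

Their strong recovery stage spends one fresh example on each step of a squared loss, so accuracy is gained by averaging the noise. Their MLP has random biases and is analyzed at the Monte Carlo rate $m^{-1/2}$. We show that neither cost is inherent in the problem.

## 4 Main result

**Theorem 1 (Formal).** *There is $C_0=C_0(P)$ with the following property. Let $1\le r\le d$, let the noise be uniform on $\{-\tau,\tau\}$, and let every link have norm in $(0,R]$. Put $\bar\tau=\min\{\tau/R,1\}$ and $L=(\bar\tau m^2)^{1/P}/C_0$. Suppose that*

$$T_{pt}\ge C_0r,\qquad N_{pt}\ge C_0d,\qquad N_{test}\ge C_0r,\qquad m\ge C_0 .$$

*Then, with probability at least $0.99$ over the tasks, prompts and initializations, Algorithm 1 satisfies*

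$$\min_\pm\|\hat u\pm\beta\|\lesssim m^{-2},\qquad \|f_{\rm TF}-f_*\|_2\lesssim Am^{-2},$$

$$0\le\mathcal R(f_{\rm TF})-\tau\lesssim A\exp\big(-(\bar\tau m^2)^{2/P}/C\big).$$

It follows from a guarantee for a single prompt, in which the noise law is unknown to the procedure.

**Theorem 2.** *There is $C_0=C_0(P)$ with the following property. Fix any unit vector $\beta$, any link as in Section 2.2, any noise law, and any orthogonal projector $\Gamma$ of rank $k\ge1$. Let $m\ge C_0$ and $L\in[0,m_0]$. Put $\kappa=\|\beta-\Gamma\beta\|$ and $p=q(A)>0$.*

*(a) Let $0<\delta<1/4$. If $\kappa\le1/C_0$ and $N\ge C_0p^{-C_0}(k+\log(1/\delta))$, then with probability at least $1-4\delta$, TTT$(\Gamma,\delta)$ satisfies*

$$A\min_\pm\|\hat u\pm\beta\|+\|f_{\rm TF}-f_*\|_2\lesssim\omega\bigg(C\sqrt{\frac{k+\log(1/\delta)}N}\bigg)+A(\kappa+m^{-2}).$$

*(b) For any $\kappa$, if $N\ge C_0p^{-C_0}k$, then with probability at least $0.99$ the output $f$ of validated TTT satisfies*

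$$\|f-f_*\|_2\lesssim\min\Big\{\omega\big(C\sqrt{k/N}\big)+A\kappa,\ \ \omega\big(C\sqrt{d/N}\big)\Big\}+Am^{-2}.$$

*The second entry of the minimum is included only when $N\ge C_0p^{-C_0}d$.*

**Theorem 3.** *Fix a link $\sigma_*$ and $\tau>0$. Below, $C'$ depends only on $(\sigma_*,\tau)$, and the learner may know $\sigma_*$, $\tau$ and $S_r$.*

*(a) Under two-point noise, let $r\ge4$ and $N_{test}\le r/2$. For every learner, each of the events $\|f-f_*\|_2\ge A/4$ and $\mathcal R(f)-\tau\ge1/C'$ has probability at least $1/8$.*

*(b) Under two-point noise, let $\deg\sigma_*=P$. Every network $f(x)=\sum_{j=1}^ma_j(\langle w_j,x\rangle+b_j)_+$ satisfies*

$$\|f-f_*\|_1\ge m^{-2}/C',\qquad\mathcal R(f)-\tau\ge\exp(-C'm^{4/P}).$$

*(c) Under $\mathcal N(0,\tau^2)$ noise, let $r\ge C$ and $N\ge r\tau^2/A^2$. For every learner there is a unit vector $\beta\in S_r$ such that $\|f-f_*\|_2\ge\tau\sqrt{r/N}/C$ with probability at least $1/2$.*

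These results improve on earlier work in three respects.

**(i) Optimal rates in the original setting.** The table omits constants, and omits logarithmic factors in the first column of results.

| | Kuwataka and Suzuki | Theorem 1 | Lower bound |
|---|---|---|---|
| $T_{pt}$ | $r^2d^{Q+2}$ | $r$ | – |
| $N_{pt}$ | $r^2d^{Q+2}$ | $d$ | – |
| $N_{test}$ for excess risk $\varepsilon$ | $r^{\mathrm{ge}+2}+r^{3/2}\varepsilon^{-2}$ | $r$ | $r$ |
| Width for $L^1$ error $\varepsilon$ | $\varepsilon^{-2}$ | $\varepsilon^{-1/2}$ | $\varepsilon^{-1/2}$ |
| Width for excess risk $\varepsilon$ | $\varepsilon^{-2}$ | $\log^{P/4}(1/\varepsilon)$ | $\log^{P/4}(1/\varepsilon)$ |

**(ii) Fewer assumptions.** We need no condition on the mean of a Hermite coefficient, no lower bound on $r$, and no upper bound on the width or sample sizes. The sample sizes in Theorem 1 are uniform over all links and all $\tau$.

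**(iii) Adaptation to noise and shift.** Suppose that the links have norm of order one and the noise is Gaussian with $\tau=O(1)$. Theorem 2, inequality (2) and Lemma E.1 give error

$$O\big(\tau\sqrt{r/N_{test}}+\tau\sqrt{d/N_{pt}}+m^{-2}\big).$$

The first term is optimal by Theorem 3(c). The same upper bound holds for Cauchy noise of scale $\tau$. By Theorem 2(b), the error tends to zero as $N,m\to\infty$ even if the pretraining data are fixed or $\beta\perp S_r$.

### 4.1 Proof sketch

#### 4.1.1 Weak recovery

At high temperature, $\Phi_t$ is nearly a quadratic form, and Stage I is a shifted power iteration. The population matrix is $\lambda(t)\beta\beta^\top$, where

$$\lambda(t)=\mathbb E\big[\mathbf 1\{y\le t\}(\langle\beta,x\rangle^2-1)\big].$$

The noise might cancel this signal at a given threshold. A Fourier argument shows that it cannot do so at all thresholds.

**Lemma C.1 (Informal).** *For every link and noise law, some threshold has $|\lambda(t)|\gtrsim p^{C}$.*

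#### 4.1.2 Strong recovery and link function adaptation

Taking differences makes the noise symmetric. It also forces $q$ to satisfy a doubling inequality, whatever the original law. At distance $\Delta$ from the truth, the population gradient then has norm of order $q(\Delta)$. Its component along the error has the same order. The sampling error is $O(\sqrt{k/N})$, uniformly over the parameters and independently of $m$.

**Lemma B.3 (Informal).** *Near the truth, and above the approximation error, the angle between $\hat G(\theta)$ and the error is bounded away from $90^\circ$ whenever $q(\Delta)\gg\sqrt{k/N}$.*

Normalized descent therefore converges geometrically on a reused batch. Under two-point noise $q(\Delta)\ge1/2$ at every distance, so sampling error never stops it.

#### 4.1.3 Pretraining and the risk

Applied with $\Gamma=I_d$, the same procedure recovers the pretraining directions, and hence $S_r$, to accuracy $O(m^{-2})$. The test prediction is then within $\tau$ of $f_*$ outside a set of exponentially small probability. By (1), only that set contributes to the excess risk.

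## 5 Conclusion

For the TTT problem of Kuwataka and Suzuki, we have shown that the optimal context length is $\Theta(r)$ and the optimal excess risk is $\exp(-\Theta(m^{4/P}))$. The same training rule handles arbitrary additive noise and, with validation, arbitrary shifts of the feature vector.

**Future work and limitation.** **(i) Algorithm:** our guarantees concern Algorithm 1, not the earlier training rule or end-to-end training. As in the earlier work, the final predictor does not attend to the context. **(ii) Noise:** the statistical term vanishes only when the noise has an atom, and the exponential risk bound uses (1). We do not claim that the rate $\omega$ is optimal for every noise law. **(iii) Constants:** the dependence on $P$ is not explicit, the power of $p$ is not optimized, and we prove no lower bound for pretraining.

## References

- Akyürek et al. (2025). The surprising effectiveness of test-time training for few-shot learning. ICML.
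- Alon and Yuster (1995). The 123 theorem and its extensions. J. Combin. Theory A.
- Boucheron, Lugosi and Massart (2013). *Concentration Inequalities.* Oxford.
- Brown et al. (2020). Language models are few-shot learners. NeurIPS.
- Carbery, Christ and Wright (1999). Multidimensional van der Corput and sublevel set estimates. J. Amer. Math. Soc.
- Carbery and Wright (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. Math. Res. Lett.
- Chen and Candès (2017). Solving random quadratic systems of equations is nearly as easy as solving linear systems. Comm. Pure Appl. Math.
- Chen and Meka (2020). Learning polynomials of few relevant dimensions. arXiv:2004.13748.
- Chen, Wu, Lu, Yang and Wang (2026). Can neural networks achieve optimal computational-statistical tradeoff? An analysis on single-index model. arXiv:2606.15219.
- Damian, Pillaud-Vivien, Lee and Bruna (2024). Computational-statistical gaps in Gaussian single-index models. COLT.
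- Das, Chatterjee and Batra (2026). Convex basins in single-index model loss landscapes. arXiv:2605.29497.
- Davis, Drusvyatskiy, MacPhee and Paquette (2018). Subgradient methods for sharp weakly convex functions. J. Optim. Theory Appl.
- Diakonikolas, Karmalkar, Park and Tzamos (2023). Distribution-independent regression for generalized linear models with oblivious corruptions. arXiv:2309.11657.
- d'Orsi, Novikov and Steurer (2021). Consistent regression when oblivious outliers overwhelm. ICML.
- Gao and Lafferty (2020). Model repair: robust recovery of over-parameterized statistical models. Preprint.
- Garg, Tsipras, Liang and Valiant (2022). What can transformers learn in-context? NeurIPS.
- Goffin (1977). On convergence rates of subgradient optimization methods. Math. Program.
- Goldberg and Jerrum (1995). Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. Machine Learning.
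- Gozeten et al. (2025). Test-time training provably improves transformers as in-context learners. ICML.
- Gu, Xu and Zdeborová (2026). In-context learning of single-index targets: comparing kernel and feature learners. arXiv:2610.01712.
- Haussler (1995). Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. J. Combin. Theory A.
- Jaeckel (1972). Estimating regression coefficients by minimizing the dispersion of the residuals. Ann. Math. Statist.
- Janson (1997). *Gaussian Hilbert Spaces.* Cambridge.
- Kuwataka and Suzuki (2025). Test time training enhances in-context learning of nonlinear functions. arXiv:2509.25741.
- Lee, Oko, Suzuki and Wu (2024). Neural network learns low-dimensional polynomials with SGD near the information-theoretic limit. arXiv:2406.01581.
- Li (1992). On principal Hessian directions for data visualization and dimension reduction. J. Amer. Statist. Assoc.
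- Ma and Fattahi (2021). Sign-RIP: a robust restricted isometry property for low-rank matrix recovery. arXiv:2102.02969.
- Nishikawa et al. (2025). Nonlinear transformers can perform inference-time feature learning. ICML.
- Oko, Song, Suzuki and Wu (2024). Pretrained transformer efficiently learns low-dimensional target functions in-context. NeurIPS.
- Sun et al. (2020). Test-time training with self-supervision for generalization under distribution shifts. ICML.
- Tian, Gu and Feng (2023). Learning from similar linear representations: adaptivity, minimaxity, and robustness. arXiv:2303.17765.
- Vershynin (2018). *High-Dimensional Probability.* Cambridge.
- Wakayama (2026). A decision-theoretic view of test-time training. arXiv:2606.15569.
- Zhang, Wang, Fu and Lee (2025). Neural networks learn generic multi-index models near information-theoretic limit. arXiv:2511.15120.

## A Auxiliary lemmas

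We use symmetrization, contraction, Dudley's bound, Gaussian concentration and Bernstein's inequality in their textbook forms (Boucheron et al., 2013). We also use the following facts.

- **(F1)** A polynomial $G$ of degree at most $P$ in Gaussian variables satisfies $\|G\|_a\le(a-1)^{P/2}\|G\|_2$ for $a\ge2$. It also satisfies $\mathbb P(|G|>t\|G\|_2)\le C\exp(-t^{2/P}/C)$ (Janson, 1997).
- **(F2)** If moreover $G\ne0$, then $\mathbb P(|G|\le b)\lesssim(b/\|G\|_2)^{1/P}$ (Carbery and Wright, 2001).
- **(F3)** If a smooth real function has $|g^{(j)}|\ge1$ on an interval, then $|g|\le\varepsilon$ on a subset of measure at most $C_j\varepsilon^{1/j}$ (Carbery et al., 1999).
- **(F4)** Sets defined by a fixed Boolean formula in $s$ polynomial inequalities of degree at most $D$, with $K$ real parameters, have VC dimension at most $2K\log_2(8eDs)$ (Goldberg and Jerrum, 1995). A class of VC dimension $K$ has $L^2$ metric entropy $O(K\log(e/\varepsilon))$ under every probability measure (Haussler, 1995).
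- **(F5)** Let $Z=\sup_g|(\hat{\mathbb E}-\mathbb E)g|$ for $n$ i.i.d. observations, where $|g|\le M$ and $\mathbb Eg^2\le1$. With probability at least $1-e^{-t}$, $Z\lesssim\mathbb EZ+\sqrt{t/n}+Mt/n$. This is Talagrand's inequality (Boucheron et al., 2013, Chapter 12).

Part (a) of the next lemma is a weak form of the inequality of Alon and Yuster (1995).

**Lemma A.1.** *(a) For $s\ge0$ and $t>0$, we have $q(t)>0$ and $q(s)\le3(1+s/t)q(t)$.*

*(b) Let $\chi$ be an indicator and $D$ a random variable with $\|D\|_3\lesssim\Delta\lesssim\|\chi D\|_2$, where $\Delta>0$. Then $\mathbb E[\chi|D|\,q(|D|/2)]\gtrsim\Delta q(\Delta)$.*

*Proof.* (a) Let $\pi_j=\mathbb P(jt\le\zeta<(j+1)t)$. Then $q(t)\ge\sum_j\pi_j^2>0$. If $|\zeta-\zeta'|\le s$, the two cell indices differ by at most $\lceil s/t\rceil$. Cauchy–Schwarz gives $\sum_j\pi_j\pi_{j+l}\le\sum_j\pi_j^2$ for every $l$. Hence $q(s)\le(2\lceil s/t\rceil+1)q(t)$.

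(b) By (a), $t\,q(t/2)\ge q(\Delta)t^2/(3(t+2\Delta))$ for $t\ge0$. By Cauchy–Schwarz,

$$\mathbb E\frac{\chi D^2}{|D|+2\Delta}\ge\frac{(\mathbb E\chi D^2)^2}{\mathbb E[D^2(|D|+2\Delta)]}\gtrsim\Delta.\qquad\square$$

Inequality (2) is trivial if $\omega(1/2)=0$. Otherwise (a) gives $q(t)\ge t/(12\omega(1/2))$ for $0<t\le\omega(1/2)$, which implies (2).

**Lemma A.2.** *Let $m\ge C$.*

*(a) For all $z$, $|\tilde\sigma_c(z)-\sigma_c(z)|\lesssim\|c\|m^{-2}e^{3|z|}$.*

*(b) On $[-1,1]$, $|\tilde\sigma_c'-\sigma_c'|\lesssim\|c\|/m$. On this interval, $\tilde\sigma_c$ and $\tilde\sigma'_c$ have supremum norm and total variation $\lesssim\|c\|$.*

*(c) If $L\ge1$ and $|z|\le L$, then $|\tilde\sigma_c(z)-\sigma_c(z)|\lesssim\|c\|L^Pm^{-2}$.*

*Proof.* On a cell of length $\ell$, the errors in value and slope are at most $\ell^2\max|\sigma_c''|$ and $\ell\max|\sigma_c''|$. Every cell has length at most $1$.

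If $\log(m_0/(i+1))\le|z|\le\log(m_0/i)$, then $z$ lies in a cell of length at most $1/i\le2e^{|z|}/m_0$. On that cell $|\sigma_c''|\lesssim\|c\|e^{|z|}$. This proves (a) for $|z|\le\log m_0$, and the slope bound in (b). For $|z|>\log m_0$, both functions have absolute value $\lesssim\|c\|e^{|z|}\le\|c\|e^{3|z|}m_0^{-2}$.

By the mean value theorem, successive slopes are values of $\sigma_c'$ at increasing points. This gives the rest of (b). For (c), use $\ell\le L/m_0$ and $|\sigma_c''|\lesssim\|c\|L^{P-2}$ on $[-L,L]$. $\square$

## B Gradient calculation

This appendix concerns one group of $n$ independent pairs. Put

$$F_\theta(x)=\sigma_c(\langle u,x\rangle),\qquad\theta_*=(\beta,c_*),\qquad\Delta=\|\theta-\theta_*\|,\qquad\epsilon_n=\sqrt{\frac{k+\log(1/\delta)}n}.$$

Let $D=(F_\theta-f_*)^\circ$ and $\xi=\zeta-\zeta'$. Then $F_\theta^\circ-y^\circ=D-\xi$, and $\xi$ is symmetric and independent of $(x,x')$.

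**Lemma B.1.** *Let $E$ range over the sets*

$$\{F_\theta^\circ-y^\circ\in I_0,\ \langle u,x\rangle\in I_1,\ \langle u,x'\rangle\in I_2\},$$

*where $\theta\in\Theta$ and $I_0,I_1,I_2$ are intervals. Let $\ell$ range over $1$, $\langle v,x\rangle_+$ and $\langle v,x'\rangle_+$, where $v\in V$ and $\|v\|\le1$. If $\epsilon_n\le1$, then with probability at least $1-\delta$,*

$$\sup_{E,\ell}|(\hat{\mathbb E}-\mathbb E)\mathbf 1_E\,\ell|\lesssim\epsilon_n .$$

*Proof.* The classes below have countable pointwise dense subclasses, so the suprema are measurable.

Fix $t\ge0$. The sets $E\cap\{\ell>t\}$ are described by boundedly many formulas. Each has at most seven polynomial inequalities, of degree at most $2P+1$, in $O(k+P)$ parameters. By (F4), these sets have VC dimension $\lesssim k$. Each has probability at most $\pi_t=2e^{-t^2/2}$.

Let $Z_t$ be the supremum of $|\hat{\mathbb E}-\mathbb E|$ over their indicators. Their empirical $L^2$ radius is at most $\min\{1,(\pi_t+Z_t)^{1/2}\}$. Moreover, $\int_0^a\sqrt{\log(e/\varepsilon)}\,d\varepsilon\lesssim\sqrt a$ for $a\le1$. Symmetrization, Dudley's bound and Jensen's inequality therefore give

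$$\mathbb EZ_t\lesssim\epsilon_n(\pi_t+\mathbb EZ_t)^{1/4},\qquad\text{and hence}\qquad\mathbb EZ_t\lesssim\epsilon_n\pi_t^{1/4}+\epsilon_n^{4/3}.$$

Set $M=\epsilon_n^{-1/3}\ge1$. Since $\mathbf 1_E\min\{\ell,M\}=\int_0^M\mathbf 1_{E\cap\{\ell>t\}}\,dt$, the expected supremum for these truncated functions is $\lesssim\epsilon_n+M\epsilon_n^{4/3}=2\epsilon_n$. By (F5), that supremum is $\lesssim\epsilon_n+M\epsilon_n^2\lesssim\epsilon_n$ with probability at least $1-\delta/3$.

The remainder lies between $0$ and $(\ell-M)_+$. It vanishes for $\ell=1$, and otherwise has mean at most $e^{-M^2/2}\lesssim\epsilon_n$. By symmetrization and contraction,

$$\mathbb E\sup_v\hat{\mathbb E}(\langle v,x\rangle-M)_+\lesssim\epsilon_n+\sqrt{k/n}.$$

This supremum is an $n^{-1/2}$-Lipschitz function of the Gaussian inputs. It is thus $\lesssim\epsilon_n$ with probability at least $1-\delta/3$. The same holds for $x'$. $\square$

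Call $\nu=(v,e)$ *tangent* if $\Pi_\theta\nu=\nu$. Define

$$J_\nu=\langle\nabla_\theta F_\theta^\circ,\nu\rangle,\qquad\tilde J_\nu=\langle\nabla_\theta f_\theta^\circ,\nu\rangle,\qquad\nu_*=\Pi_\theta(\theta-\theta_*).$$

**Lemma B.2.** *Let $A\in[1/2,2]$, $\theta\in\Theta$ and $0<\Delta\le1/4$. Then*

$$\|F_\theta-f_*\|_2\lesssim\Delta,\qquad\|D-J_{\nu_*}\|_2\lesssim\Delta^2+\kappa,\qquad\|J_\nu\|_2\lesssim\|\nu\|.$$

*If $\Delta+\kappa/\Delta$ is below a small constant, then also $\|\chi_uD\|_2\gtrsim\Delta$.*

*Proof.* With $z=\langle u,x\rangle$, the first two derivatives of $F_\theta$ in a direction $(v,e)$ are

$$\sigma_c'(z)\langle v,x\rangle+\sigma_e(z),\qquad\sigma_c''(z)\langle v,x\rangle^2+2\sigma_e'(z)\langle v,x\rangle .$$

On the convex set $\{\|u\|\le1,\|c\|\le3\}$, their $L^2$ norms are $\lesssim\|(v,e)\|$ and $\lesssim\|(v,e)\|^2$. Also,

$$\theta-\theta_*-\nu_*=\big((1-\langle u,\beta\rangle)u-(\beta-\Gamma\beta),\,0\big)$$

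has norm at most $\Delta^2+\kappa$. Taylor's theorem gives the first three bounds.

For tangent $\nu$, the variables $\langle v,x\rangle$, $\langle v,x'\rangle$, $z$ and $z'=\langle u,x'\rangle$ are independent. Thus

$$\mathbb E[\chi_uJ_\nu^2]=2\|v\|^2\,\mathbb E[\chi_u\sigma_c'(z)^2]+\mathbb E[\chi_u(\sigma_e(z)-\sigma_e(z'))^2].$$

The two expectations are quadratic forms in $c$ and $e$ that depend only on $P$. They are positive definite, because $\sigma_e$ is nonconstant for $e\ne0$. As $\|c\|\ge1/4$, we obtain $\|\chi_uJ_\nu\|_2\gtrsim\|\nu\|$. Taking $\nu=\nu_*$ gives $\|\chi_uD\|_2\ge\Delta/C-C(\Delta^2+\kappa)$. $\square$

**Lemma B.3 (Formal).** *There are $\gamma\in(0,1/2]$, $\Delta_0\in(0,1/4]$ and $C_1\ge1$, depending only on $P$, with the following property. Let $A\in[1/2,2]$ and*

$$\Delta_*=C_1(\kappa+m^{-2})+\omega(C_1\epsilon_n).$$

*With probability at least $1-\delta$, every $\theta\in\Theta$ with $\Delta_*\le\Delta\le\Delta_0$ satisfies*

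$$\langle\hat G(\theta),\theta-\theta_*\rangle>\gamma\,\Delta\,\|\hat G(\theta)\| .$$

*Proof.* We take $C_1$ large and $\Delta_0$ small. The implied constants do not depend on these choices. For any such $\theta$ we have $q(\Delta)\ge C_1\epsilon_n$, so we may assume $\epsilon_n\le1$. We work on the event of Lemma B.1. Lemma B.2 and (F1) give $\|\chi_uD\|_2\asymp\|D\|_8\asymp\Delta$.

Let $S=\operatorname{sign}(D-\xi)$, and let $\nu=(v,e)$ be a unit tangent vector.

*Step 1: the population gradient.* The function $\Psi(t)=\mathbb E\operatorname{sign}(t-\xi)$ is odd. For $t>0$ it equals $\mathbb P(-t\le\xi<t)$, so $q(t/2)\le\Psi(t)\le q(t)$. By Lemma A.1(a),

$$\|\Psi(D)\|_2\le3q(\Delta)\,\big\|1+|D|/\Delta\big\|_2\lesssim q(\Delta).$$

By Lemma A.1(b), $\mathbb E[\chi_u\Psi(D)D]\gtrsim\Delta q(\Delta)$. Conditioning on the inputs and applying Lemma B.2 yields

$$|\mathbb E\chi_uSJ_\nu|\lesssim q(\Delta),\qquad\mathbb E\chi_uSJ_{\nu_*}\ge q(\Delta)\big(\Delta/C-C\Delta^2-C\kappa\big)\gtrsim\Delta q(\Delta).\tag{3}$$

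*Step 2: comparison with the network.* Let $W=1+|\langle v,x\rangle|+|\langle v,x'\rangle|$. On $\{\chi_u=1\}$, Lemma A.2 gives

$$|f_\theta^\circ-F_\theta^\circ|\le b:=Cm^{-2},\qquad|\tilde J_\nu|\lesssim W,\qquad|\tilde J_\nu-J_\nu|\lesssim W/m .$$

The sign in $\hat G$ therefore equals $S$ unless $|D-\xi|\le b$. With $U=\mathbf 1\{|D-\xi|\le b\}W$, this gives

$$\big|\langle\hat G,\nu\rangle-\hat{\mathbb E}\chi_uS\tilde J_\nu\big|\lesssim\hat{\mathbb E}U.$$

A right-continuous function $\phi$ of bounded variation on $[-1,1]$ satisfies

$$\phi(z)=\phi(-1)+\int_{(-1,1]}\mathbf 1\{z\ge t\}\,d\phi(t).$$

Apply this to $\tilde\sigma_c'$ and $\tilde\sigma_e$, and split $S$, $\langle v,x\rangle$ and $\langle v,x'\rangle$ into positive and negative parts. By Lemma A.2(b), $\chi_uS\tilde J_\nu$ is a signed mixture, of total mass $\lesssim1$, of the functions in Lemma B.1. The function $U$ is a sum of five such functions. Both empirical means are thus within $C\epsilon_n$ of their expectations.

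Finally, $|\mathbb E\chi_uS(\tilde J_\nu-J_\nu)|\lesssim\|\Psi(D)\|_2/m$. Altogether,

$$\big|\langle\hat G,\nu\rangle-\mathbb E\chi_uSJ_\nu\big|\lesssim\epsilon_n+q(\Delta)/m+\mathbb EU.\tag{4}$$

*Step 3: the boundary term.* We have $b/\Delta\lesssim1/C_1$, and so $b\le\Delta$. Fix $a\in\mathbb R$. Since $\mathbb ED=0$, we have $\|D-a\|_2\gtrsim\Delta$. Fact (F2) and Markov's inequality give

$$\mathbb P(|D-a|\le b)\lesssim\min\{(b/\Delta)^{1/P},(1+|a|/\Delta)^{-8}\}\le(b/\Delta)^{1/(2P)}(1+|a|/\Delta)^{-4}.$$

Condition on $\xi$ and use Cauchy–Schwarz to obtain $\mathbb EU\lesssim(b/\Delta)^{1/(4P)}\,\mathbb E(1+|\xi|/\Delta)^{-2}$. By Lemma A.1(a),

$$\mathbb E(1+|\xi|/\Delta)^{-2}=\int_0^\infty\frac{2q(s\Delta)}{(1+s)^3}\,ds\le6q(\Delta).$$

Since $\epsilon_n\le q(\Delta)/C_1$ and $1/m\le C_1^{-1/2}$, the right side of (4) is $\lesssim C_1^{-1/(4P)}q(\Delta)$.

The vector $\hat G$ is tangent and $\|\nu_*\|\le\Delta$. For large $C_1$, (3) and (4) give

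$$\|\hat G\|\lesssim q(\Delta),\qquad\langle\hat G,\theta-\theta_*\rangle=\langle\hat G,\nu_*\rangle\gtrsim\Delta q(\Delta)>0.$$

A small enough $\gamma$ completes the proof. $\square$

## C Weak recovery

Stage I is unchanged when all labels are multiplied by a positive number. We may therefore assume $A=1$ and $p=q(1)$. Write $z=\langle\beta,x\rangle$ and $\Lambda=\sup_t|\lambda(t)|\le\sqrt2$.

**Lemma C.1 (Formal).** *There is an integer $j=j(P)$ such that $\Lambda\gtrsim p^{2j+1}$.*

*Proof.* Let $M=\max\{|\sigma_c(t)|:\|c\|=1,\ |t|\le1\}\ge1$. On the unit sphere, the function

$$c\mapsto\mathbb P(|\sigma_c(z)|>2M,\ |z|>2)$$

is positive, because nonconstant polynomials are unbounded. It is lower semicontinuous by Fatou's lemma, so it has a minimum $\pi_0>0$. For a large even $j=j(P)$,

$$\mathbb E[\sigma_*(z)^j(z^2-1)]\ge3\pi_0(2M)^j-M^j\ge1.$$

Put $\psi(s)=\mathbb E[e^{is\sigma_*(z)}(z^2-1)]$ and $\varphi(s)=\mathbb Ee^{is\zeta}$. Then $|\operatorname{Re}\psi^{(j)}(0)|\ge1$ and $|\psi^{(j+1)}|\lesssim1$. Hence $|\operatorname{Re}\psi^{(j)}|\ge1/2$ on an interval $I=[-s_0,s_0]$, where $s_0=s_0(P)\in(0,1]$. By (F3), $|\psi|\gtrsim p^j$ on $I$ outside a set of measure at most $s_0p/4$.

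Next, $|\varphi(s)|^2=\mathbb Ee^{is\xi}$, so

$$\int_I|\varphi|^2\ge\int_I\Big(1-\frac{|s|}{s_0}\Big)|\varphi(s)|^2ds=s_0\,\mathbb E\Big(\frac{\sin(s_0\xi/2)}{s_0\xi/2}\Big)^2\ge\frac{s_0p}2 .$$

Since $|\varphi|\le1$, it follows that $\int_I|\varphi\psi|^2\gtrsim p^{2j+1}$.

By independence,

$$\lambda(t)=\mathbb E\big[(\mathbf 1\{\sigma_*(z)+\zeta\le t\}-\mathbf 1\{\zeta\le t\})(z^2-1)\big].$$

Fubini's theorem gives $\int|\lambda|\le\mathbb E|\sigma_*(z)(z^2-1)|\le\sqrt2$ and $\int e^{ist}\lambda(t)\,dt=-\varphi(s)\psi(s)/(is)$. By Plancherel's identity,

$$\sqrt2\,\Lambda\ge\int\lambda^2=\frac1{2\pi}\int\frac{|\varphi\psi|^2}{s^2}\,ds\gtrsim p^{2j+1}.\qquad\square$$

Let $\tilde x=\Gamma x$ and $\bar x=\hat{\mathbb E}\tilde x$, and define

$$K_t=\hat{\mathbb E}\big[(\bar y-\hat{\mathbb E}\bar y)(\tilde x-\bar x)(\tilde x-\bar x)^\top\big].$$

**Lemma C.2.** *Let $0<\varepsilon\le0.1$ and $N\ge C\varepsilon^{-2}(k+\log(1/(\varepsilon\delta)))$. With probability at least $1-\delta$,*

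$$\sup_t\|K_t-\lambda(t)\Gamma\beta\beta^\top\Gamma\|\le\varepsilon,\qquad\max_i\|\tilde x_i\|^2\lesssim N.$$

*Proof.* The matrix $M_t=\hat{\mathbb E}[\bar y\,\tilde x\tilde x^\top]$ has mean $\mathbb P(y\le t)\Gamma+\lambda(t)\Gamma\beta\beta^\top\Gamma$. The law of $y$ has no atoms. We can thus choose $O(\varepsilon^{-2})$ thresholds, including $\pm\infty$, with mass at most $\varepsilon^2$ between neighbors.

Apply Bernstein's inequality at these thresholds, on a $1/4$-net of the unit sphere of $V$ of size at most $9^k$. With probability at least $1-\delta$, at all of them,

$$\|M_t-\mathbb EM_t\|\le\varepsilon,\qquad|\hat{\mathbb E}\bar y-\mathbb P(y\le t)|\le\varepsilon,\qquad\|\bar x\|\le\varepsilon.$$

Both $M_t$ and $\hat{\mathbb E}\bar y$ are monotone in $t$, the former in the semidefinite order. Between neighboring thresholds their means change by at most $\sqrt3\varepsilon$, by Cauchy–Schwarz. The bounds therefore extend to all $t$, with $3\varepsilon$ in place of $\varepsilon$.

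Now $K_t=M_t-(\hat{\mathbb E}\bar y)M_\infty-a\bar x^\top-\bar xa^\top$, where $a=\hat{\mathbb E}[(\bar y-\hat{\mathbb E}\bar y)\tilde x]$ satisfies $\|a\|^2\le\|M_\infty\|\le2$. Rescaling $\varepsilon$ by a constant proves the first claim. The second follows from $\|\tilde x_i\|^2\le2n\|M_\infty\|$. $\square$

**Lemma C.3.** *If $\kappa\le1/C$ and $N\ge Cp^{-C}(k+\log(1/\delta))$, then with probability at least $1-2\delta$,*

$$\min_\pm\|u_1\pm\beta\|\le\gamma\Delta_0/8.$$

*Proof.* Put $\varepsilon=\varepsilon_0\Lambda$ for a small constant $\varepsilon_0$. By Lemma C.1, Lemma C.2 applies, and we work on its event.

*Step 1: the attention layer.* For $w\in V$, define

$$H(w,s)=\partial_s\log\sum_i\exp(s\bar y_i+\langle w,\tilde x_i\rangle).$$

For $u\in V$ and $w=(1+\|u\|^2)u/\rho$,

$$\Phi_t(u)=H(w,1/\rho)+H(-w,1/\rho)-2H(0,1/\rho).$$

The derivatives of $H$ are joint cumulants under the softmax weights, with one argument equal to $\bar y\in\{0,1\}$. In particular, $\nabla_w^2H(0,0)=K_t$, and all third derivatives have operator norm $\lesssim N^{3/2}$. Thus $\nabla_w^2H(w,1/\rho)=K_t+O(\iota)$ for $\|w\|\le2/\rho$, where $\iota=N^{3/2}/\rho$.

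At a unit vector $u$, the Jacobian of $u\mapsto w$ is $2(I+uu^\top)/\rho$. Taylor's theorem gives

$$\tfrac{\rho^2}4\Phi_t(u)=u^\top K_tu+O(\iota),\qquad\tfrac{\rho^2}8\Gamma\nabla\Phi_t(u)=K_tu+(u^\top K_tu)u+O(\iota).\tag{5}$$

Put $a_0=\delta/\sqrt k$. Since $N\ge\max\{k,\varepsilon^{-2}\}$, our choice of $\rho$ ensures $\iota\le\varepsilon^2a_0/N$.

*Step 2: one run succeeds.* The matrix $K_t$ changes only at observed labels and vanishes below the smallest one. Hence some run has a matrix $K=K_t$ with $\|K\|\ge(1-\kappa^2)\Lambda-\varepsilon$.

By Weyl's inequality, $K$ has one eigenvalue $\lambda_1$ with $|\lambda_1|=\|K\|\ge5\varepsilon$, and all others lie in $[-\varepsilon,\varepsilon]$. Let $v_1$ be a corresponding unit eigenvector. Changing the sign of $K$ only changes the sign of the update in (5), so we may assume $\lambda_1>0$.

Let $\phi\in[0,\pi/2]$ be the angle between $u$ and the line spanned by $v_1$. The vector $u_0$ is independent of the data, and $\mathbb P(|\langle u_0,v_1\rangle|<a_0)\le a_0\sqrt k=\delta$. Outside this event, the initial angle satisfies $\tan\phi\le1/a_0$.

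For $\mu=u^\top Ku\in[-\varepsilon,\lambda_1]$, we have $\lambda_1+\mu\ge4\varepsilon$ and $\varepsilon+|\mu|\le0.6(\lambda_1+\mu)$. While $\tan\phi\le1/a_0$, the error term in (5) is at most $\varepsilon(\lambda_1+\mu)\cos\phi$. The next angle therefore satisfies

$$\tan\phi^+\le\frac{0.6\tan\phi+\varepsilon}{1-\varepsilon}\le\frac23\tan\phi+2\varepsilon.$$

This preserves $\tan\phi\le1/a_0$ and gives $\tan\phi\le7\varepsilon$ at the end of the run. At that point $|u^\top Ku|\ge(1-\kappa^2)\Lambda-C\varepsilon$.

*Step 3: selection.* By (5), the selected threshold $\hat t$ and vector $u_1$ satisfy

$$(1-\kappa^2)\Lambda-C\varepsilon\le|u_1^\top K_{\hat t}u_1|\le\Lambda\langle u_1,\beta\rangle^2+\varepsilon.$$

Hence $\min_\pm\|u_1\pm\beta\|^2\le2\kappa^2+C\varepsilon_0$. Taking $\kappa$ and $\varepsilon_0$ small proves the claim. $\square$

## D Strong recovery

**Proof of Theorem 2(a).** Rescaling the labels rescales $A$, $\omega$, the Stage II minimizers and the output by the same factor. So assume $A=1$.

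Condition on group 1 and $u_0$, on the event of Lemma C.3. Replacing $(\beta,\sigma_*(z))$ by $(-\beta,\sigma_*(-z))$ leaves the task unchanged. We may therefore assume $\|u_1-\beta\|\le\gamma\varrho$, where $\varrho=\Delta_0/8$.

Lemma A.1(a) gives $q(\varrho/2)\gtrsim p$. For large $C_0$, the hypotheses imply $\omega(C_1\epsilon_n)\le\varrho/2$ and $\Delta_*\le\varrho$.

*Stage II.* Apply Lemma B.3 to group 2. If $\|c-c_*\|=\varrho$, then $\theta=(u_1,c)$ has $\Delta\in[\varrho,2\varrho]$. The $c$-component $\hat G_c$ of $\hat G(\theta)$ satisfies

$$\langle\hat G_c,c-c_*\rangle>(\gamma\Delta-\|u_1-\beta\|)\,\|\hat G\|\ge0 .$$

Now $\hat G_c$ is a subgradient of the convex function $\hat{\mathcal L}(u_1,\cdot)$. Every point beyond $c$ on the ray from $c_*$ thus has strictly larger loss than $c$. It follows that $\|c_1-c_*\|\le\varrho$.

*Stage III.* Condition also on group 2. After division by $\|c_1\|$, group 3 is an i.i.d. sample from the task $\theta_*'=(\beta,c_*/\|c_1\|)$. Its link has norm in $[1/2,2]$, and its threshold in Lemma B.3 satisfies $\Delta_*'\le2\Delta_*\le\Delta_0/4$. Work on the event of that lemma for group 3.

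Let $e_j$ be the distance from the $j$-th iterate to $\theta'_*$, and put

$$R_j=\Delta_0(1-\gamma^2/4)^{j/2},\qquad B_j=\max\{R_j,2\Delta_*'\}\le\Delta_0.$$

We prove $e_j\le B_j$ by induction. Initially $e_0\le3\varrho\le B_0$.

A tangent step gives $\|u\|\ge1$, so normalizing $u$ is the projection onto the unit ball. It cannot increase the distance to $\beta$. Recall that $\eta_j=\gamma R_j/2\le\gamma B_j/2$.

- If $e_j\le B_j/2$, then $e_{j+1}\le e_j+\eta_j\le\frac34B_j\le B_{j+1}$.
- If $e_j>B_j/2$, Lemma B.3 applies and gives
$$e_{j+1}^2\le e_j^2-2\gamma\eta_je_j+\eta_j^2\le B_j^2-\gamma^2R_jB_j/4 .$$
The right side equals $R_{j+1}^2$ when $B_j=R_j$. Otherwise $B_{j+1}=B_j$. In both cases $e_{j+1}\le B_{j+1}$.

At the final iterate $R_j\le m^{-2}\le\Delta_*'$. Hence $\|\hat\theta-\theta_*\|\lesssim\Delta_*$. The derivative bound in the proof of Lemma B.2 gives $\|F_{\hat\theta}-f_*\|_2\lesssim\Delta_*$, and Lemma A.2(a) gives $\|f_{\hat\theta}-F_{\hat\theta}\|_2\lesssim m^{-2}$. The total failure probability is at most $4\delta$. $\square$

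**Proof of Theorem 2(b).** Condition on the three candidates, each of the form $f_\theta$. For a candidate $f$, put $e=\|f-f_*\|_2$, $D=(f-f_*)^\circ$ and

$$\mathcal E(f)=\mathbb E\big(|D-\xi|-|\xi|\big)=\mathbb E\int_0^{|D|}q(s)\,ds.$$

The second equality uses the symmetry of $\xi$. Validation minimizes the empirical version of $\mathcal E$, whose summands are bounded in absolute value by $|D|$. By Chebyshev's inequality, with probability at least $0.999$ each candidate's empirical value is within $Ce/\sqrt N$ of its mean.

Let $f=f_\theta$ be the selected candidate, and let $f'$ have the smallest error $e'\le e$. Suppose that $e\ge C_3Am^{-2}$ and $q(e)\ge C_3/\sqrt N$, for a large constant $C_3$.

Lemma A.2(a) gives $\|c\|\le A+e+C\|c\|m^{-2}$, so $\|c\|\le2(A+e)$ and $\|f-F_\theta\|_3\le e/2$. Since $F_\theta-f_*$ is a mean-zero polynomial, (F1) yields $\|D\|_3\lesssim e\lesssim\|D\|_2$. Lemma A.1 now gives

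$$\mathcal E(f)\ge\tfrac12\mathbb E\big[|D|q(|D|/2)\big]\gtrsim e\,q(e),\qquad\mathcal E(f')\le3q(e)\,\mathbb E\big[|D'|(1+|D'|/e)\big]\lesssim e'q(e).$$

Because $f$ was selected, $e\,q(e)\lesssim e'q(e)+e/\sqrt N$. For large $C_3$ this forces $e\lesssim e'$. In every case, therefore,

$$e\lesssim e'+Am^{-2}+\omega(C_3/\sqrt N).$$

If $\kappa$ is small enough for part (a), bound $e'$ by applying it to $\Gamma$. Otherwise the zero predictor has error $A\lesssim A\kappa$. If $N\ge C_0p^{-C_0}d$, also apply part (a) to $I_d$. After enlarging $C_0$, the total failure probability is at most $0.009$. $\square$

## E Pretraining

**Lemma E.1.** *There are constants $C_2,C$ with the following property. Suppose that $N_{pt}\ge Cp_0^{-C}d$, and that every pretraining task has*

$$q(A)\ge p_0,\qquad\omega\big(C\sqrt{d/N_{pt}}\big)\le A\epsilon_{pt}.$$

*Then, with probability at least $0.997$, the test direction satisfies $\|\beta-\Gamma^*\beta\|\lesssim\epsilon_{pt}+m^{-2}$.*

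*Proof.* Apply Theorem 2(a) with $\Gamma=I_d$ and $\delta=10^{-4}/T$, noting that $\log(1/\delta)\lesssim d$. With probability at least $0.9996$, after choosing signs,

$$\|\hat u_j-\beta_j\|\le\eta:=C(\epsilon_{pt}+m^{-2})\qquad\text{for all }j\le T.$$

Let $\Pi$ project onto $S_r$. The vectors $\sqrt r\beta_j$ are independent and isotropic in $S_r$, with sub-Gaussian norm bounded by an absolute constant. For large $C_2$, with probability at least $0.999$ we have $\sum_j\beta_j\beta_j^\top\succeq\frac T{2r}\Pi$ (Vershynin, 2018, Theorem 4.6.1).

Among projectors of rank $r$, the matrix $\Gamma^*$ minimizes $\sum_j\|(I-\Gamma)\hat u_j\|^2$. Comparison with $\Pi$ bounds this sum by $T\eta^2$. Hence

$$\frac T{2r}\|(I-\Gamma^*)\Pi\|_F^2\le\sum_j\|(I-\Gamma^*)\beta_j\|^2\le4T\eta^2.$$

The test direction is independent of $\Gamma^*$, so

$$\mathbb E_\beta\|(I-\Gamma^*)\beta\|^2=\|(I-\Gamma^*)\Pi\|_F^2/r\le8\eta^2.$$

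By Markov's inequality, $\|\beta-\Gamma^*\beta\|\le90\eta$ with probability at least $0.999$. $\square$

## F Proof of Theorem 1

Under two-point noise, $q(A)\ge1/2$ for every link, and $\omega(s)=0$ for $s\le1/2$. For large $C_0$ we also have $L\le m/C_0\le m_0$.

Lemma E.1 applies with $\epsilon_{pt}=0$ and gives $\kappa\lesssim m^{-2}$. We then apply Theorem 2(a) with $\Gamma=\Gamma^*$, where its statistical term is zero. With probability at least $0.993$, this gives the first two bounds. Its proof also gives $\|\hat c\|\lesssim A$ and $\|F_{\hat\theta}-f_*\|_2\lesssim Am^{-2}$.

By (1) and Cauchy–Schwarz,

$$0\le\mathcal R(f_{\rm TF})-\tau\le\|f_{\rm TF}-f_*\|_2\;\mathbb P_x(|f_{\rm TF}-f_*|>\tau)^{1/2}.$$

If $L<1$, this already proves the last bound. Suppose that $L\ge1$. On $\{|\langle\hat u,x\rangle|\le L\}$, Lemma A.2(c) gives

$$|f_{\rm TF}-F_{\hat\theta}|\le CRL^Pm^{-2}\le C\tau/C_0^P\le\tau/2 .$$

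The complementary event has probability at most $2e^{-L^2/2}$. By (F1),

$$\mathbb P_x(|F_{\hat\theta}-f_*|>\tau/2)\le C\exp\big(-(\bar\tau m^2)^{2/P}/C\big).$$

Adding these two probabilities completes the proof. $\square$

## G Proof of Theorem 3

Write $f_\beta=\sigma_*(\langle\beta,\cdot\rangle)$. Hermite orthogonality gives, for unit vectors,

$$\|f_\beta-f_{\beta'}\|_2^2=2\sum_{j=1}^Pc_{*j}^2\big(1-\langle\beta,\beta'\rangle^j\big).\tag{6}$$

**(a)** Let $W\subset S_r$ be the span of the projections of the test inputs onto $S_r$. Write $\beta=\beta_W+\beta_\perp$. Form $\beta'$ by redrawing the direction of $\beta_\perp$ uniformly in $S_r\cap W^\perp$, keeping its length. The two vectors give the same labels and are exchangeable given the data.

The space $S_r\cap W^\perp$ has dimension at least $r/2\ge2$. Thus $\|\beta_\perp\|^2\ge1/2$ with probability at least $1/2$. Given this, the squared cosine between the old and new directions is at most $1/2$ with probability at least $1/2$. On both events,

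$$|\langle\beta,\beta'\rangle|\le1-\tfrac12(1-2^{-1/2})<7/8.$$

By (6), $\|f_\beta-f_{\beta'}\|_2\ge A/2$. Any output is then at distance at least $A/4$ from one of the two targets. Exchangeability gives the first claim.

By (1), the two excess risks sum to at least $\mathbb E(|f_\beta-f_{\beta'}|-2\tau)_+$. This is a continuous function of $\langle\beta,\beta'\rangle\in[-7/8,7/8]$. It is positive because a nonzero mean-zero polynomial is unbounded. Its minimum is therefore positive, and exchangeability gives the second claim.

**(b)** Condition on the component of $x$ orthogonal to $\beta$. As a function of $z=\langle\beta,x\rangle$, the network is piecewise affine with at most $m+1$ pieces. Let $e(z)$ be its difference from $\sigma_*(z)$. Choose $\alpha>0$ and $Z_0\ge1$ such that $|\sigma_*''|\ge\alpha Z^{P-2}$ on $[Z,2Z]$ for all $Z\ge Z_0$.

Consider an affine piece of length $3h$ within $[Z,2Z]$. For $z$ in its first third,

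$$|e(z)-2e(z+h)+e(z+2h)|\ge\alpha Z^{P-2}h^2.$$

Integrating shows that $\int|e|\ge\alpha Z^{P-2}h^3/2$ over the piece. Summing over the pieces and using convexity gives

$$\int_Z^{2Z}|e(z)|\,dz\ge\frac{\alpha Z^{P+1}}{54(m+1)^2}.$$

The Gaussian density on $[Z,2Z]$ is at least $e^{-2Z^2}/\sqrt{2\pi}$. Taking $Z=Z_0$ proves the first bound. Taking $Z$ to be a large constant multiple of $m^{2/P}$ gives $\int_Z^{2Z}(|e|-\tau)_+\,dz\ge1$. With (1), this proves the second.

**(c)** Fix a unit vector $\beta_0\in S_r$. By a volume argument, the unit sphere of $S_r\cap\beta_0^\perp$ contains at least $e^{r/C}$ vectors $v$ at mutual distance at least $1/2$. Put

$$\beta_v=\sqrt{1-\varepsilon^2}\,\beta_0+\varepsilon v,\qquad\varepsilon=\frac{\tau}{C_4A}\sqrt{\frac rN}\le\frac12 .$$

These vectors have nonnegative inner products. By (6), distinct targets satisfy

$$A\varepsilon/2\le\|f_{\beta_v}-f_{\beta_{v'}}\|_2\le2\sqrt PA\varepsilon.$$

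The Kullback–Leibler divergence between two prompt distributions is at most $2NPA^2\varepsilon^2/\tau^2=2Pr/C_4^2$. For large $C_4$ and $r\ge C$, Fano's inequality shows that every decoder fails with probability at least $1/2$ for some $v$. An estimate with error below $A\varepsilon/4$ would identify $v$, which proves the claim. $\square$
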